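# An Estimator of von Neumann Entropy with Exponentially Decaying Bias, and the Sample Size It Requires

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a closed-form estimator of von Neumann entropy from $n$ copies of a state $\rho$. Its bias obeys an exact formula of Turing's type and decays exponentially for every state of finite rank. It is asymptotically normal when the spectrum is non-uniform. For states of growing rank $K$ whose nonzero eigenvalues stay above a constant multiple of $1/K$, the sample size $n=\operatorname{tr}\rho^{-1}$ is shown to be a sharp threshold. Above it, the estimator has the least variance, up to an error smaller than every power of $1/n$, among all estimators with exponentially small bias near $\rho$. Below it, the variance of every such estimator grows faster than every power of $K$.

*AMS Subject Classifications.* Primary 62F12, 81P45; secondary 05E10. *Keywords and phrases.* Turing's formula, von Neumann entropy, Young diagram, asymptotic efficiency.

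## 1 Introduction.

Let $p_1,\dots,p_K$ be positive probabilities summing to one, with $2\le K<\infty$, and let $X$ be a letter drawn from them. Write
$$H=-\sum_k p_k\ln p_k,\qquad \sigma^2=Var[-\ln p_X],\qquad p_0=\min_k p_k,\qquad \tau=\sum_k\frac1{p_k},$$
and note that $K^2\le\tau\le K/p_0$. Zhang (2012) estimated $H$ from the letter counts $y_k$ of an *iid* sample of size $n$ by a series built on Turing's formula. Schürmann (2015) identified that series with a digamma estimator found in Grassberger (2003). The estimator and its bias are
$$\hat H_z=\sum_{k:\,y_k>0}\frac{y_k}{n}\sum_{v=y_k}^{n-1}\frac1v,\qquad H-E\hat H_z=\sum_{m>n}\frac{P(\text{the $m$th letter is new})}{m-1}.\tag{1}$$
The bias is thus exponentially small. Zhang (2013) proved that $\hat H_z$ is also asymptotically normal and efficient for non-uniform $\{p_k\}$, even when $K$ is unknown.

Both formulas in (1) presume that the observer can tell a new letter from an old one. This paper asks what survives, and from what sample size on, when the letters are unknown orthonormal vectors and so cannot be read. The sample is then $\rho^{\otimes n}$, where $\rho$ is a density matrix with nonzero eigenvalues $\{p_k\}$. Here $H$ is the von Neumann entropy of $\rho$, and $\tau=\operatorname{tr}\rho^{-1}$ on its support. An estimator is any measurement of the $n$ copies with real outcomes. The standard measurement, weak Schur sampling, returns a Young diagram $\lambda$ distributed as the Robinson–Schensted–Knuth (RSK) shape of an *iid* word of length $n$.

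Keyl and Werner (2001) estimated the spectrum by $\lambda/n$. The resulting plug-in entropy estimator has bias $O(K^2/n)$, by a result of Bavarian, Mehraban and Wright reported in O'Donnell and Wright (2016). Acharya, Issa, Shende and Wagner (2017) showed that it needs order $K^2/\delta$ copies for accuracy $\delta$ even at the uniform spectrum. Chen, Gao and Wang (2026) treat the worst case over all states with a polynomial estimator, but in that case no estimator gains more than logarithmic factors over the plug-in (Wang, 2026; see also Fanizza, O'Donnell and Wadhwa, 2026). Unbiased estimation of polynomial functionals is treated by Guţă and Butucea (2010), and its efficiency by Dasgupta, Warsi and Chatterjee (2026). To our knowledge, neither a counterpart of (1) nor the sample size at which exponentially small bias becomes compatible with small variance has been found before.

Let $\lambda$ have $n$ boxes and $r$ nonempty rows $\lambda_1\ge\dots\ge\lambda_r$, and put
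$$h_i=\lambda_i+r-i,\qquad w_i=\frac{h_i}{n}\prod_{j\ne i}\Big(1-\frac1{h_i-h_j}\Big).$$
The $w_i$ form a probability distribution, the cotransition measure of Kerov (2000). The proposed estimator is
$$\hat H_q=\sum_{i=1}^r w_i\sum_{v=h_i}^{n-1}\frac1v+\frac{r(r-1)}{2n}.\tag{2}$$
It has no tuning parameter and uses neither $K$ nor $p_0$. Its shape, a harmonic sum with a rational correction, recalls the formula of Page (1993) for the mean entropy of a random state.

The diagrams $\lambda^{(m)}$ of the first $m$ copies grow one box at a time. If the $m$th box opens row $r$, let $b_m=\prod_{j<r}(1+1/h_j)$, computed from $\lambda^{(m)}$. Otherwise let $b_m=0$. Let $T$ be the time at which row $K$ is opened. By Lemma 3 below, $T$ is a sum of independent geometric variables and $ET=\tau$. The first theorem shows that a new row takes the place of a new letter in (1).

**Theorem 1.** *For every $n\ge1$,*
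$$0<H-E\hat H_q=\sum_{m>n}\frac{E\,b_m}{m-1}\le\frac{K^2}{2n}P(T>n).$$
*For $n\ge\tau$, $P(T>n)\le(1-p_0)^{n-\tau-\tau\ln(n/\tau)}$. For fixed $\rho$, $(H-E\hat H_q)^{1/n}\to1-p_0$, the same rate as for $\hat H_z$.*

**Theorem 2.** *For every $n\ge1$ and $0\le t<n$,*
$$\left|\sqrt{E(\hat H_q-H)^2}-\frac{\sigma}{\sqrt n}\right|\le\frac{5K}{n}\left(\sqrt{\frac n{n-t}}+K\sqrt{P(T>t)}\right).\tag{3}$$

Let $\hat\sigma^2=\sum_i w_i\ln^2h_i-(\sum_i w_i\ln h_i)^2$. Throughout, $\varepsilon\in(0,1)$ is fixed.

**Corollary 1.** *Let $\rho$ depend on $n$ so that $n\ge(1+\varepsilon)\tau$, $np_0/\ln K\to\infty$ and $n\sigma^2/K^2\to\infty$. Then $nE(\hat H_q-H)^2/\sigma^2\to1$,*
$$\frac{\sqrt n(\hat H_q-H)}{\sigma}\xrightarrow{L}N(0,1)\quad\text{and}\quad\frac{\sqrt n(\hat H_q-H)}{\hat\sigma}\xrightarrow{L}N(0,1).$$

The conditions hold for every fixed non-uniform spectrum. If $Kp_0$ and $\sigma$ are bounded away from zero, they hold whenever $n/K^2\to\infty$. By comparison, an error of order $K^2/n$ is small against $\sigma/\sqrt n$ only when $n\sigma^2/K^4\to\infty$.

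For the last theorem, let $\rho$ and $n$ vary along a sequence and put $N=\max\{n,\tau\}$. Let $\mathcal B$ be the set of states on the support of $\rho$ within $N^{-2}$ of $\rho$ in operator norm. Call a quantity *negligible* if it is $O(e^{-A\ln^2N})$ for every $A$. Call an estimator *nearly unbiased* if its largest absolute bias on $\mathcal B$ is negligible. Such an estimator may be designed with knowledge of $\rho$. All variances are taken at $\rho$.

**Theorem 3.** *Suppose $Np_0/\ln^2N\to\infty$.*

1. *If $n\ge(1+\varepsilon)\tau$, then $\hat H_q$ has bias $O(e^{-cnp_0})$ on $\mathcal B$ for some $c>0$, and its variance tends to zero. For every nearly unbiased $\tilde H$ and every $A$,*
$$\sqrt{Var(\hat H_q)}\le\sqrt{Var(\tilde H)}+O(n^{-A}).$$
2. *If $n\le(1-\varepsilon)\tau$, then $Var(\tilde H)/\tau^A\to\infty$ for every nearly unbiased $\tilde H$ and every $A$. If the bias on $\mathcal B$ is $O(e^{-c\tau p_0})$ with $c>0$, then eventually $Var(\tilde H)\ge\exp(c'\tau p_0/\ln\tau)$ for some $c'>0$.*

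The hypothesis holds whenever $N\to\infty$ and $p_0\ge a/K$ for a constant $a>0$, since then $Np_0\ge a\sqrt N$. In particular, Part 1 covers the uniform spectrum and sample sizes proportional to $K^2$.

## 2 Proofs

We may restrict all measurements to the support $\mathbb C^K$ of $\rho$. For operators on finitely many copies, say $M$, write $E(A)=\operatorname{tr}(\rho^{\otimes M}A)$ and $\|A\|^2=E(A^*A)$. Let $\rho_m$ denote $\rho$ acting on the $m$th copy. Let $\mathcal S_mA$ be the average of $\pi A\pi^{-1}$ over the permutations $\pi$ of the first $m$ copies. The maps $\mathcal S_m$ are orthogonal projections for $\|\cdot\|$, have decreasing ranges, and preserve $E$.

The following facts are standard; see Stanley (1999, Chapter 7), Okounkov and Vershik (1996), and O'Donnell and Wright (2015).

- The measurements $\lambda^{(1)},\lambda^{(2)},\dots$ commute. Each of the $f^\lambda$ growth paths (standard tableaux) ending at $\lambda$ has probability $s_\lambda(p_1,\dots,p_K)$, the Schur polynomial. This is also the law of the RSK shapes of the prefixes of an *iid* word.
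- On functions of the path up to time $m$, $\mathcal S_m$ is conditional expectation given $\lambda^{(m)}$.
- The sum of transpositions $J_m=\sum_{j<m}(j\;m)$ acts as $\lambda^{(m)}_i-i$, where $i$ is the row receiving the $m$th box.
- If $\lambda$ has $m$ boxes, then $f^\lambda=m!\prod_{i<j}(h_i-h_j)/\prod_ih_i!$.

By the last formula, $w_i=f^{\lambda-e_i}/f^\lambda$ is the conditional probability that the last box was added to row $i$. Here $\lambda-e_i$ is $\lambda$ with a box removed from row $i$, and $w_i=0$ if this is not a diagram.

Write $Q(\lambda)$ for the right side of (2), $Q_m=Q(\lambda^{(m)})$, and $\Pi(\lambda)=\prod_j(1+1/h_j)$. The $h_j$ are distinct positive integers. Hence $\Pi\le r+1$, and $1\le b_m\le(r+1)/2$ when box $m$ opens row $r$. In particular, for $n\ge1$,
$$0\le\sum_{m>n}\frac{b_m}{m-1}\le\frac{K^2}{2n}1_{[T>n]}.\tag{4}$$

In Lemmas 1 and 2, $\lambda$ has $m$ boxes and $r$ rows, and
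$$G(x)=\sum_i\frac{w_i}{x+h_i},\qquad u(x)=x\prod_j\Big(1+\frac1{x+h_j}\Big).$$
Lemma 1 is a form of Kerov's partial fraction expansion.

**Lemma 1.** *$u(x)=x+r-mG(x)$. Consequently $x\le u(x)\le x+r$ for $x\ge0$, and*
$$\sum_i\frac{w_i}{h_i}=\frac rm,\qquad\sum_i\frac{w_i}{h_i^2}=\frac{\Pi(\lambda)-1}{m}.$$

*Proof.* The rational function $u$ is $x+r+O(1/x)$ at infinity and has residue $-mw_i$ at $-h_i$. This gives the expansion. The two sums follow from $u(0)=0$ and $u'(0)=\Pi(\lambda)$. □

**Lemma 2.** *For $m\ge2$ let*
$$\xi(\lambda,i)=\sum_{x=1}^\infty\left[\frac{u(x)}{(x+h_i)^2-1}-\frac{x}{(x+m)(x+m-1)}\right].$$

1. *$\sum_iw_i\,\xi(\lambda,i)=Q(\lambda)$.*
2. *$|\xi(\lambda,i)-\ln(m/h_i)|\le3r/(2h_i)$.*
3. *If $w_i>0$, then $mQ(\lambda)-(m-1)Q(\lambda-e_i)=\xi(\lambda,i)+1_{[h_i=1]}\prod_{j<r}(1+1/h_j)$.*

*Proof of Part 1.* By partial fractions, as $M\to\infty$,
$$\sum_{x=1}^M\frac{x}{(x+h)^2-1}=\sum_{v=h}^M\frac1v-1-\frac1{2h}+o(1),\qquad\sum_{x=1}^M\frac{x}{(x+m)(x+m-1)}=\sum_{v=m}^M\frac1v-1+o(1).$$
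Since $h_i\le m$, Lemma 1 gives
$$\xi(\lambda,i)=\sum_{v=h_i}^{m-1}\frac1v-\frac1{2h_i}+\sum_{x\ge1}\frac{r-mG(x)}{(x+h_i)^2-1}.\tag{5}$$
Average (5) with the weights $w_i$. The second term gives $-r/(2m)$. Since $G(0)=r/m$, the third telescopes:
$$\frac12\sum_{x\ge1}[r-mG(x)][G(x-1)-G(x+1)]=\frac{r[G(0)+G(1)]-mG(0)G(1)}2=\frac{r^2}{2m}.$$

*Proof of Part 2.* The first sum in (5) exceeds $\ln(m/h_i)$ by an amount in $[0,1/h_i]$. The last sum lies in $[0,r/h_i]$, because its numerators lie in $[0,r]$.

*Proof of Part 3.* From $\sum_{v=h}^{m-1}1/v=\sum_{x\ge0}[1/(x+h)-1/(x+m)]$ and Lemma 1,
$$mQ(\lambda)=\binom r2+\sum_{x\ge0}\Big[x+r-u(x)-\frac m{x+m}\Big].\tag{6}$$
Let $\tilde u$ be the function $u$ of $\lambda-e_i$. If $h_i\ge2$, the number of rows is unchanged and $\tilde u(x)-u(x)=u(x)/[(x+h_i)^2-1]$. Subtracting the two instances of (6) proves the claim.

If $h_i=1$, then $i=r$, the last row disappears, and every other $h_j$ drops by one. In (6) for $\lambda-e_r$, shift the index of the terms $x+r-1-\tilde u(x)$, which tend to zero. This gives
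$$(m-1)Q(\lambda-e_r)=\binom r2+\sum_{x\ge0}\Big[x+r-\tilde u(x+1)-\frac{m-1}{x+m-1}\Big].$$
Now $\tilde u(x+1)-u(x)$ equals $u(x)/[(x+1)^2-1]$ for $x\ge1$, and $\prod_{j<r}(1+1/h_j)$ for $x=0$. Subtraction from (6) again proves the claim. □

**Lemma 3.**

1. *$T$ is distributed as a sum of independent geometric variables with means $1/p_k$. For $t\ge\tau$, $P(T>t)\le(1-p_0)^{t-\tau-\tau\ln(t/\tau)}$.*
2. *For $0\le t<n\le m$, $\;E\,\Pi(\lambda^{(m)})\le 2n/(n-t)+2(K+1)P(T>t)$.*

*Proof of Part 1.* The number of rows of an RSK shape is the length of the longest strictly decreasing subsequence. It equals $K$ exactly when the word contains $K,K-1,\dots,1$ as a subsequence. Waiting for these letters in turn gives the law of $T$. For such a sum, Theorem 2.3 of Janson (2018) states that $P(T\ge x\tau)\le x^{-1}(1-p_0)^{(x-1-\ln x)\tau}$ for $x\ge1$.

*Proof of Part 2.* Let $\lambda$ have $m$ boxes, and let $\lambda^+$ be $\lambda$ with a new row of length one. The formula for $f^\lambda$ gives $f^{\lambda^+}=(m+1)f^\lambda/\Pi(\lambda)$.

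For a standard tableau of shape $\lambda$, let $\theta$ be the first entry of its last row. Choose $e$ with $\theta<e\le m+1$, raise all entries $\ge e$ by one, and put $e$ in the new row. This produces each standard tableau of shape $\lambda^+$ exactly once. Therefore
$$\frac1{\Pi(\lambda^{(m)})}=E\Big[1-\frac{\theta}{m+1}\,\Big|\,\lambda^{(m)}\Big],$$
where $\theta\le T$ is the time at which the last row of $\lambda^{(m)}$ was opened. On the event $P(\theta>t\mid\lambda^{(m)})\le1/2$, this gives $\Pi\le2n/(n-t)$. The complementary event has probability at most $2P(T>t)$, and $\Pi\le K+1$ always. □

Part 1 implies that for each $x_0>1$ there is $c>0$, depending only on $x_0$, with
$$P(T>t)\le e^{-ctp_0}\qquad\text{for }t\ge x_0\tau.\tag{7}$$

If box $m$ is added to row $i$, write $\ell_m=h_i(\lambda^{(m)})$ and $\xi_m=\xi(\lambda^{(m)},i)$. The next lemma shows that $\ell_m/m$ approximates the probability of the unreadable $m$th letter.

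**Lemma 4.** *$\|\ln(\ell_m/m)-\ln\rho_m\|\le3K/(2\sqrt m)$.*

*Proof.* Let $W_m=K+J_m=\ell_m+K-r$, where $r$ is the number of rows of $\lambda^{(m)}$. We use the inequality $\ln^2x\le x+1/x-2$ twice. First, $\ln^2(W_m/\ell_m)\le(K-r)/\ell_m$, so Lemma 1 gives
$$\|\ln W_m-\ln\ell_m\|^2\le\frac{E[(K-r)r]}{m}\le\frac{K^2}{4m}.\tag{8}$$

Second, let $P$ and $P'$ range over the spectral projections of $W_m$ and $\rho_m$. Both commute with $\rho^{\otimes m}$, so $E(PP')=E(P'P)=E(P'PP')\ge0$. These numbers form a joint law for the two spectra, a device similar to that of Nussbaum and Szkoła (2009). Integrating the inequality against this law gives
$$\|\ln(W_m/m)-\ln\rho_m\|^2\le\frac{E(W_m\rho_m^{-1})}{m}+mE(\rho_mW_m^{-1})-2.\tag{9}$$
Since $E(\rho_m^{-1})=K$ and $E[(j\;m)\rho_m^{-1}]=1$, the first expectation is $K^2+m-1$.

For the second, let $s=(m\;\;m+1)$. Tracing out copy $m+1$ shows that $E(\rho_mW_m^{-1})=E(sW_m^{-1})$. The relation $sW_m=W_{m+1}s-1$ gives
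$$sW_m^{-1}=W_{m+1}^{-1}s+W_{m+1}^{-1}W_m^{-1}.$$
The operator $W_{m+1}$ commutes with permutations of the first $m$ copies. Also $\mathcal S_ms=(W_{m+1}-K)/m$, and $\mathcal S_mW_m^{-1}\le K/m$ by Lemma 1. Thus
$$E(\rho_mW_m^{-1})\le\frac{1-KE(W_{m+1}^{-1})}{m}+\frac KmE(W_{m+1}^{-1})=\frac1m.$$
So (9) is at most $(K^2-1)/m$. Combine this with (8). □

*Proof of Theorem 1.* Put
$$L_m=-\frac1m\sum_{j\le m}\ln\rho_j,\qquad R_m=Q_m-L_m,\qquad\eta_m=\xi_m+\ln\rho_m.$$
By Parts 1 and 3 of Lemma 2, $\mathcal S_m\eta_m=R_m$ and $mR_m-(m-1)R_{m-1}=\eta_m+b_m$. Hence, for $M>n$,
$$R_n=R_M-\sum_{m=n+1}^M\frac{\eta_m-\mathcal S_m\eta_m}{m-1}-\sum_{m=n+1}^M\frac{b_m}{m-1}.\tag{10}$$
By Part 2 of Lemma 2 and Lemmas 1 and 4,
$$\|\eta_m\|\le\frac{3K}{2}\sqrt{\frac{E\,\Pi(\lambda^{(m)})}{m}}+\frac{3K}{2\sqrt m}\le3K\sqrt{\frac{E\,\Pi(\lambda^{(m)})}{m}}.\tag{11}$$
In particular $\|R_M\|\le\|\eta_M\|\to0$ as $M\to\infty$. Since $EL_n=H$, taking expectations in (10) gives the bias formula. The bias is nonzero because $P(T>n)>0$. The upper bounds follow from (4) and Lemma 3. Finally, for $n\ge K$,
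$$H-E\hat H_q\ge\frac{P(T=n+1)}n\ge\frac{(1-p_0)^{n+1-K}}{n}\prod_kp_k,$$
which identifies the exponential rate. □

*Proof of Theorem 2.* Since $\mathcal S_{m-1}\eta_m=\eta_m$, the differences $\eta_m-\mathcal S_m\eta_m=(\mathcal S_{m-1}-\mathcal S_m)\eta_m$ are mutually orthogonal, with norms at most $\|\eta_m\|$. Also $\sum_{m>n}1/[m(m-1)^2]\le n^{-2}$. Let $M\to\infty$ in (10) and use (4), (11) and Lemma 3:
$$\|R_n\|\le\frac{3K}{n}\sqrt{\frac{2n}{n-t}+2(K+1)P(T>t)}+\frac{K^2}{2n}\sqrt{P(T>t)}.\tag{12}$$
For $K\ge2$ this is at most the right side of (3). Since $\|L_n-H\|=\sigma/\sqrt n$, the triangle inequality finishes the proof. □

**Remark 1.** *The order $K/n$ in (3) cannot be improved by any estimator. O'Donnell and Wright (2015) show that order $K/\delta^2$ copies are needed to distinguish the uniform spectrum from the spectrum $(1\pm2\delta)/K$ in an unknown basis. Take $n\ge K^2$ and $\delta^2$ a small multiple of $K/n$. The two entropies then differ by order $K/n$, while $\sigma/\sqrt n=O(\sqrt K/n)$.*

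*Proof of Corollary 1.* The observables $Q_n$ and $L_n$ commute, so they have a joint law. Under it, $L_n-H$ is distributed as the mean of $n$ independent copies of $Y=-\ln p_X-H$. Since $|Y|\le\sigma/\sqrt{p_0}$ and $np_0\to\infty$, Lyapunov's theorem gives $\sqrt n(L_n-H)/\sigma\xrightarrow{L}N(0,1)$. With $t=n/\sqrt{1+\varepsilon}$, (7) and (12) give $\|R_n\|=O(K/n)=o(\sigma/\sqrt n)$. This proves the first two claims.

For the third, let $P$ range over the nonzero joint spectral projections of $\lambda^{(n)}$ and the letter counts in an eigenbasis of $\rho$. The states $E_P(A)=E(PAP)/E(P)$ are permutation invariant, and $\sum_PE(P)E_P=E$. Under $E_P$, the standard deviation of $\ln(\ell_n/n)$ is $\hat\sigma$. That of $\ln\rho_n$ is the empirical standard deviation $s_n$ of the $n$ values of $Y$. Standard deviation in a state is a seminorm, so Lemma 4 gives
$$E(\hat\sigma-s_n)^2\le\|\ln(\ell_n/n)-\ln\rho_n\|^2\le\frac{9K^2}{4n}=o(\sigma^2).$$
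Since $EY^4\le\sigma^4/p_0$, Chebyshev's inequality gives $s_n/\sigma\xrightarrow{P}1$. Thus $\hat\sigma/\sigma\xrightarrow{P}1$, and Slutsky's theorem applies. □

Two more lemmas are needed for Theorem 3. It suffices to consider estimators $\tilde H$ of finite variance. If $\tilde H$ is given by the operator-valued measure $\mathsf M$, put $O=\int x\,\mathsf M(dx)$. Its mean at a state $\omega$ is the polynomial $g(\omega)=\operatorname{tr}(\omega^{\otimes n}O)$. Since $O^2\le\int x^2\,\mathsf M(dx)$,
$$Var(\tilde H)\ge\|O-EO\|^2\ge\|\mathcal S_nO-EO\|^2.\tag{13}$$

Let $e_{kl}$ be the matrix units in an eigenbasis of $\rho$. Extend $I$ and the matrices $e_{lk}/\sqrt{p_k}$, $k\ne l$, to an orthonormal basis $\{I\}\cup\{B_a\}$ for the inner product $\operatorname{tr}(\rho A^*B)$. Tensor products of these matrices form an orthonormal basis on $n$ copies. The *degree* of such a product is its number of factors other than $I$.

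Let $\partial_a$ be the derivative in the direction $\rho B_a^*$. These directions are traceless, have operator norm at most one, and include every $\sqrt{p_k}\,e_{kl}$ with $k\ne l$. Write $(n)_i=n(n-1)\cdots(n-i+1)$. The next lemma is the Hoeffding decomposition of Guţă and Butucea (2010), written in the form used for the bounds of Bhattacharyya (1946).

**Lemma 5.** *Let $O$ be any operator on $n$ copies and $g(\omega)=\operatorname{tr}(\omega^{\otimes n}O)$. For $1\le i\le n$, the part of $\mathcal S_nO$ of degree $i$ has squared norm*
$$\frac1{i!\,(n)_i}\sum_{a_1,\dots,a_i}|\partial_{a_1}\cdots\partial_{a_i}g(\rho)|^2.$$

*Proof.* By the product rule, $\partial_{a_1}\cdots\partial_{a_i}g(\rho)$ is $(n)_i$ times the coefficient of $B_{a_1}\otimes\dots\otimes B_{a_i}\otimes I^{\otimes(n-i)}$ in $\mathcal S_nO$. By symmetry, the $\binom ni$ choices of positions contribute equally. □

**Lemma 6.** *Let $F$ be a polynomial of degree at most $N$ in the matrix entries, with $|F|\le\beta$ on $\mathcal B$. If $2i\le N$, every derivative of $F$ at $\rho$ of order $i$, in traceless directions of operator norm at most one, has modulus at most $N^{5i}\beta$.*

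*Proof.* Since $p_0\ge1/N$, $\mathcal B$ contains all Hermitian matrices of trace one within $N^{-2}$ of $\rho$. For Hermitian directions, apply Markov's polynomial inequality $i$ times, each time shrinking the radius by $N^{-2}/i$. Each step costs a factor $iN^4$. Splitting general directions into Hermitian and anti-Hermitian parts gives the bound $(2iN^4)^i\beta$. □

*Proof of Theorem 3, Part 1.* Here $N=n$. Let $n'=\lceil n/\sqrt{1+\varepsilon}\rceil$. Then $n'\ge\sqrt{1+\varepsilon}\,\tau$, and eventually $n'/n\le\gamma$ for a constant $\gamma<1$. The eigenvalues of a state in $\mathcal B$ are within factors $1\pm1/n$ of those of $\rho$. By Theorem 1 and (7), both $Q_n$ and $Q_{n'}$ therefore have bias $O(e^{-cnp_0})$ on $\mathcal B$, which is negligible. Their variances tend to zero by Theorem 2, because $\sigma\le\ln(1/p_0)\le\ln n$ and $K^2\le n$.

Fix $C>0$ and let $j=\lceil C\ln n\rceil$. We compare $Q_n$ with $\mathcal S_nO$ through $\mathcal S_nQ_{n'}$, in three steps.

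First, apply $\mathcal S_n$ to (10), written for the pair $n'<n$. Since $\mathcal S_nL_{n'}=L_n$,
$$Q_n-\mathcal S_nQ_{n'}=\mathcal S_n\sum_{m=n'+1}^n\frac{b_m}{m-1}.$$
This has negligible norm by (4) and (7).

Second, $Q_{n'}$ and $\mathcal S_nQ_{n'}$ have the same mean polynomial on matrices of trace one. By Lemma 5, passing from the former to the latter multiplies the squared norm in degree $i$ by $(n')_i/(n)_i\le\gamma^i$. So the part of $\mathcal S_nQ_{n'}$ of degree above $j$ has squared norm at most $\gamma^jVar(Q_{n'})$.

Third, the means of $\tilde H$ and $Q_{n'}$ differ on $\mathcal B$ by at most a negligible $\beta$. By Lemmas 5 and 6, the part of $\mathcal S_n(O-Q_{n'})$ of degrees $1$ to $j$ has squared norm at most $jK^{2j}n^{10j}\beta^2$, which is negligible.

Together with (13), these steps give, for large $n$,
$$\sqrt{Var(Q_n)}\le\sqrt{Var(\tilde H)}+\gamma^{j/2}+\text{a negligible term}.$$
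Since $C$ is arbitrary, Part 1 follows.

*Proof of Part 2.* Here $N=\tau\to\infty$. Let $\beta$ be the largest absolute bias of $\tilde H$ on $\mathcal B$, and put
$$j=\left\lfloor\min\Big\{\frac{\varepsilon\tau p_0}{2},\ \frac{\ln(1/\beta)}{6\ln\tau}\Big\}\right\rfloor.$$
Then $j/\ln\tau\to\infty$, $\beta\le\tau^{-6j}$ and $j\le K\le\sqrt\tau$. We may assume $j\ge3$ and $6j\le\tau$.

Let $\rho+D\in\mathcal B$. Integrating $\ln(p+s)$ over $s$ for each eigenvalue $p$, and using $\operatorname{tr}D=0$, gives
$$H(\rho+D)-H(\rho)=\int_0^\infty\ln\det[I+(\rho+s)^{-1}D]\,ds.$$
The Taylor term of order $i\ge2$ is therefore
$$\frac{(-1)^{i-1}}{i}\int_0^\infty\operatorname{tr}\big\{[(\rho+s)^{-1}D]^i\big\}\,ds.\tag{14}$$
Its modulus is at most $Kp_0(\tau^2p_0)^{-i}/[i(i-1)]\le\tau^{-i}/[i(i-1)]$. Hence, on $\mathcal B$, $g$ is within $2\tau^{-6j}$ of the Taylor polynomial of $H$ of degree $6j$.

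For a directed cycle $\Gamma=(k_1,\dots,k_j)$ on $j$ distinct indices, let $\partial_\Gamma$ be the mixed derivative at $\rho$ in the traceless directions $e_{k_1k_2},\dots,e_{k_jk_1}$. Lemma 6 gives $|\partial_\Gamma g-\partial_\Gamma H|\le2\tau^{-j}$. In (14), only the $j$ cyclic orders of these matrix units have nonzero trace, so
$$|\partial_\Gamma H|=\int_0^\infty\prod_{k\in\Gamma}\frac1{p_k+s}\,ds\ \ge\ \max\Big\{\frac1{j-1},\ \frac{p_0}{j-1}\prod_{k\in\Gamma}\frac1{p_k}\Big\}.$$
The two bounds come from $p_k+s\le1+s$ and $p_k+s\le p_k(1+s/p_0)$. It follows that
$$|\partial_\Gamma g|\ge\tfrac12|\partial_\Gamma H|\ge\frac{p_0}{2j}\prod_{k\in\Gamma}\frac1{p_k}.$$
In particular $j\le n$, since $g$ has degree at most $n$.

Distinct cycles have distinct edge sets, and each edge set occurs in $j!$ orders in the sum of Lemma 5. By (13),
$$Var(\tilde H)\ge\frac1{n^j}\sum_\Gamma|\partial_\Gamma g|^2\prod_{k\in\Gamma}p_k\ge\frac{p_0^2}{4j^2n^j}\sum_\Gamma\prod_{k\in\Gamma}\frac1{p_k}.$$
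Each cycle corresponds to $j$ ordered tuples of distinct indices. Choosing the indices one at a time shows that the last sum is at least $(\tau-j/p_0)^j/j$. Therefore, eventually,
$$Var(\tilde H)\ge\frac{p_0^2}{4j^3}\Big(\frac{1-\varepsilon/2}{1-\varepsilon}\Big)^j\ge\tau^{-4}\Big(1+\frac\varepsilon2\Big)^j.$$
The first claim follows from $j/\ln\tau\to\infty$. If $\beta=O(e^{-c\tau p_0})$, then $j$ is at least a constant multiple of $\tau p_0/\ln\tau$, which gives the second. □

**Remark 2.** *The threshold is caused by the unknown basis. When the letters can be read and $Kp_0$ is bounded away from zero, the bias in (1) is $O(e^{-np_0})$ for all $n\ge K$, whereas $\tau\ge K^2$.*
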